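# Sharp Re-Entry and Dwell Time Conditions for Path Following with a Small Feedback Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that measures its state only inside a feedback region must find that region again after following a path outside it. This paper determines when this can be guaranteed for a fully actuated agent in $\mathbb R^n$, $n\ge2$, with a bounded disturbance and a known nonlinear drift whose Jacobian is bounded and uniformly continuous. The results are asymptotic: the region shrinks while the input bound grows at the critical rate. The region may be any compact set with a positive *sweep constant*, and its shape matters only through that constant. Up to arbitrarily small changes in the data, re-entry can be guaranteed within a bounded workspace if and only if a moving set satisfies a flux inequality. For single integrators and isotropically unstable linear drifts, the maximum dwell time over all inputs is found in closed form. For single integrators, the largest fraction of time for which a deterministic causal controller can certify tracking of a distant path is also found.

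## I. Introduction

When state feedback is confined to a region, an agent working elsewhere must rely on a predictor, and the prediction error grows until the agent returns. The return is itself made without feedback. An agent that stays away too long may therefore never recover a measurement, and this limits both its range and the time it can spend on its task.

Chen, Bell, Deptula and Dixon [1] posed the problem of following a path outside the feedback region for as much of the time as possible. They derived dwell time conditions and a switching trajectory that places the whole error ball inside the region. Edwards, Le, Guralnik and Dixon [2] replaced ball containment by a topological criterion that admits more general regions and larger errors. Recovery inputs for unstable discrete-time systems and a ball-shaped region are constructed in [3]. These conditions are sufficient, and they leave open how long an outage the best controller can tolerate. The answer depends on the input bound, because the agent can search, and each failure to obtain a measurement rules out some states.

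Guaranteed search has been studied for an evader that starts in a planar disk and has no drift. McGee and Hedrick [4] designed search patterns for a disk sensor. For line sensors, Francos and Bruckstein [5], [6] obtained a speed bound by comparing swept area with isoperimetric growth, and designed spiral patterns that approach it. In that setting the constant found here agrees with theirs. In general, however, the cross-section of the region is the wrong constant: it is already too large for a flat disk in $\mathbb R^3$. Moreover, under a nonlinear drift the search motion changes the error dynamics.

Bressan, Chiri and Salehi [7], [8] studied the control of expanding sets from which area is removed at a bounded rate, motivated by reaction-diffusion fronts. The limit problem below is of this type, with an additional drift that depends on where the effort is spent. Here it is derived, in both directions, from the motion of a single agent.

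The main contribution is a necessary and sufficient condition for re-entry in the limit of a small region and a fast agent (Theorem 1). It holds up to arbitrarily small changes in the data, for motions in a bounded workspace. It covers every dimension $n\ge 2$, nonlinear drifts, and regions that need not be convex or connected. The same analysis gives explicit dwell times (Theorem 2) and, for single integrators, the limiting optimal value of the objective of [1] (Theorem 3).

Section II gives the model, and Section III states the re-entry condition. Section IV designs a local controller. Necessity is proved in Section V and sufficiency in Section VI. Sections VII and VIII treat the dwell time and the time on the path.

## II. System Model

As in [1], consider
$$\dot x=f(x,t)+v(t)+d(t),\qquad x\in\mathbb R^n,\ n\ge2. \tag{1}$$
The input and the disturbance are measurable, with $\|v\|\le\bar v$ and $\|d\|\le\bar d$, where $\bar d>0$. The state is measured exactly while it lies in a known compact set $\mathcal F$, and is not measured otherwise.

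**Assumption 1.** The drift $f$ is known and continuous, and $f(0,\cdot)$ is bounded. Its Jacobian $Df$ with respect to $x$ is uniformly continuous and satisfies $\|Df\|\le L$.

Let $|E|$ denote volume, $\omega_n$ the volume of the unit ball, and $Q_a=[-a/2,a/2]^n$. The letter $C$ denotes constants that may change from line to line.

A *route* of length $\ell$ is a 1-Lipschitz map $\gamma:[0,\ell]\to\mathbb R^n$. Given a compact set $F$, the route *sweeps* $Q_a$ if there is $\delta>0$ such that, for every $\delta$-Lipschitz $z$ with $z(0)\in Q_a$, the curve $s\mapsto\gamma(s)+z(s)$ meets $F$. Let $\Lambda(a)\in[0,\infty]$ be the infimum of the lengths of such routes. The *sweep constant* of $F$ is
$$\kappa(F)\triangleq\lim_{a\to\infty}a^n/\Lambda(a).$$
A constant of a similar kind governs optimal irrigation networks [9].

**Proposition 1.** *The limit exists. It is positive if $F$ has an interior point, and it is at most the largest $(n-1)$-volume of an orthogonal projection of $\operatorname{conv}F$. Moreover:*

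1. *if $F\subset\mathbb R^2$ is connected, then $\kappa(F)=\operatorname{diam}F$;*
2. *if $F\subset\mathbb R^3$ is a box with sides $l_1,l_2,l_3$, then $\kappa(F)=(l_1^2l_2^2+l_2^2l_3^2+l_3^2l_1^2)^{1/2}$;*
3. *if $F\subset\mathbb R^3$ is a flat disk of radius $r$, then $\kappa(F)=\frac{3\sqrt3}{2}r^2<\pi r^2$.*

The proof is in the Appendix.

**Assumption 2.** $\mathcal F=\epsilon F$, where $\kappa\triangleq\kappa(F)>0$, and $\kappa\epsilon^{n-1}\bar v=M$. The *sweep rate* $M>0$ and the data $F,f,\bar d$ are fixed as $\epsilon\to0$.

For $f=0$, a change of units turns this into the limit $\bar v/\bar d\to\infty$ with a fixed region.

## III. State Estimate and Control Objective

Until a measurement arrives, a deterministic controller is an open-loop input. An input *guarantees re-entry from $K$ by time $T$* if every solution of (1) with $x(0)\in K$ meets $\mathcal F$ during $[0,T]$. A family of inputs indexed by $\epsilon$ is *confined* if, on $[0,T]$, these solutions stay in a bounded set independent of $\epsilon$.

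Let $\Phi_t$ be the flow of the predictor $\dot{\hat x}=f(\hat x,t)+v$. The *label* of a solution is $y(t)\triangleq\Phi_t^{-1}(x(t))$. In terms of the label, (1) reads
$$D\Phi_t(y)\,\dot y=d. \tag{2}$$
By Gronwall's inequality, $\|(D\Phi_t)^{\pm1}\|\le e^{Lt}$. On bounded time intervals, the maps $(y,t)\mapsto D\Phi_t(y)$ also have a modulus of continuity that does not depend on the input.

The label being tested at time $t$ is $\zeta(t)\triangleq\Phi_t^{-1}(0)$. Confinement is equivalent to a uniform bound on $\zeta$. A fast agent can divide its time among many labels, so $\zeta(t)$ is relaxed to a measurable family of probability measures $\mu_t$, $t\ge0$, supported in a common compact set. Write $\mu=\mu_t(dy)\,dt$, and define
$$\partial_t\Psi_t(y)=\int f\big(\Psi_t(y)-\Psi_t(\zeta),t\big)\,\mu_t(d\zeta),\qquad\Psi_0(y)=y. \tag{3}$$
Picard iteration gives a unique solution, which is the flow of an $L$-Lipschitz, $C^1$ vector field. Put $J(y,t)\triangleq D\Psi_t(y)$, with $J=I$ for $t<0$.

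**Lemma 1.** *If the occupation measures $\delta_{\zeta(t)}dt$ of confined inputs converge weakly to $\mu$ on $[0,T]$, then $D\Phi\to J$ locally uniformly.*

*Proof.* The map $\Phi_t-\int_0^tv$ solves (3) with $\mu_t=\delta_{\zeta(t)}$. These maps are locally equi-Lipschitz, and their spatial derivatives are equicontinuous. Every subsequential limit solves (3) for $\mu$, and hence equals $\Psi$. ∎

**Definition.** Let $K$ be bounded and open. A *plan* for $(K,T,M,\bar d)$ is a family $\mu_t$ as above together with a Borel set $\Omega\subset\mathbb R^{n}\times\mathbb R$, with indicator $\chi$, such that:

- the section $\Omega_t$ equals $\{y:\operatorname{dist}(y,K^c)>\bar d|t|\}$ for $t<0$, and is empty for $t>T$;
- for every $w\in\mathbb R^n$, in the sense of distributions,
$$\partial_t\chi+w\cdot\nabla\chi\ \ge\ -\frac{M\mu}{\det J}\qquad\text{on the open set }\{\|Jw\|<\bar d\}. \tag{4}$$

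The negative times only encode the initial condition. The set $\Omega$ acts as a barrier that may leak. Inequality (4) requires the largest volume flux that the disturbance can drive out of $\Omega$ to be covered by the search effort $M\mu$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $K$ be bounded and open.*

*(a) If confined inputs guarantee re-entry from $K$ by time $T$ along some sequence $\epsilon\to0$, then a plan exists for $(K,T,M,\bar d)$.*

*(b) Suppose a plan exists for $(K,T,M_0,\bar d_0)$, where $M_0<M$ and $\bar d_0>\bar d$. Let $K'\subset K$ be compact and let $T'>T$. Then confined inputs guarantee re-entry from $K'$ by time $T'$ for all small $\epsilon$.*

The definition of a plan does not mention $F$. Thus the shape of the region and the input bound matter only through the product $M$.

## IV. Controller Design

The input $v=\dot\xi-f(\xi,t)$ makes a chosen predictor solution follow a curve $\xi$. Fix $C_0>0$. A loop $\xi$ based at the origin *clears* a set $E$ if $\|\dot\xi\|\le\bar v-C_0$ and $\xi+e$ meets $\mathcal F$ for every $C_0$-Lipschitz error $e$ that starts in $E$.

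**Lemma 2.** *For each $\nu\in(0,1)$ there is $\sigma_0>0$ with the following property. If $0<\sigma\le\sigma_0$, $\|A^{\pm1}\|\le C_0$, and $\epsilon$ is small, then $AQ_\sigma$ is cleared in time at most $(1+\nu)|AQ_\sigma|/M$ by a loop with $\|\xi\|\le C\sigma$.*

*Proof.* Suppose that $E$ is covered by cubes $p_i+Q_b$ and that some loop clears $Q_{b'}$. Run this loop about each point $-p_i$ in turn, and return to the origin. If the total time $\Theta$ satisfies $b+2C_0\Theta\le b'$, then $E$ is cleared. Indeed, an error that starts in $p_i+Q_b$ is still in $p_i+Q_{b'}$ when its turn comes.

Given a small $b_0$, put $b_{j+1}=b_j/2+4C_0b_j^n/M$, so that $b_j/2\le b_{j+1}\le2b_j/3$. Fix a large $a$, and let $l$ be the last index with $b_l\ge a\epsilon$. By the Appendix, $Q_{\lceil b_l/\epsilon\rceil}$ is swept by a closed route based at the origin, of length at most $\Lambda(\lceil b_l/\epsilon\rceil)+Ca$. Only finitely many routes are needed, because $b_l\le2a\epsilon$.

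Scale this route by $\epsilon$ and traverse it at speed $\bar v-C_0$. The rescaled error has Lipschitz constant $C_0/(\bar v-C_0)\to0$. Hence, for $a$ large and $\epsilon$ small, $Q_{b_l}$ is cleared in a time $\theta_l\le(1+\nu/4)b_l^n/M$.

Now split each $Q_{b_j}$ into $2^n$ cubes and work upward from $j=l-1$. Including travel, the durations satisfy $\theta_j\le2^n\theta_{j+1}+Cb_j\epsilon^{n-1}$. The ratios $q_j=M\theta_j/b_j^n$ therefore satisfy
$$q_j\le q_{j+1}(1+Cb_j^{n-1})+C(\epsilon/b_j)^{n-1}.$$
Since $\sum b_j^{n-1}\le Cb_0^{n-1}$ and $\sum_{j\le l}(\epsilon/b_j)^{n-1}\le Ca^{1-n}$, every $q_j$ is at most $1+\nu/2$ when $b_0$ is small and $a$ is large. In particular $b_j/2+2C_0\theta_j\le b_{j+1}$, so every step is valid.

Finally, choose $k$, independent of $A$ and $\sigma$, such that $AQ_\sigma$ is covered by cubes of side $\sigma/k$ with total volume at most $(1+\nu/8)|AQ_\sigma|$. Apply the first paragraph once more, with $b'=b_0=\sigma/k+C\sigma^n$. ∎

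## V. Worst-Case Disturbance Analysis

The first step shows that a curve can be pushed off the region unless it spends enough time nearby.

**Lemma 3.** *For each $\nu\in(0,1)$ there is $a$, with $F\subset Q_a$, for which the following holds. Let $\gamma$ be a continuous curve that starts and ends outside $Q_a$, is 1-Lipschitz while in $Q_a$, and spends time at most $(1-\nu)a^n/\kappa$ there. Then there are maps $z$, with values in $Q_a$ and arbitrarily small Lipschitz constant, such that $\gamma+z$ misses $F$.*

*Proof.* Let $b=\sqrt a$ be so large that $F\subset Q_b$. Consider the excursions of $\gamma$ into the interior of $Q_a$ that reach $Q_{a-2b}$. If there are none, take $z=0$. Each lasts at least $2b$, so there are $O(a^{n-1/2})$ of them.

These excursions can be joined at cost $o(a^n)$. Take a spanning tree of a grid of mesh $a^{1/4}$ in $Q_a$, and attach each endpoint of each excursion to a nearest vertex. The added length is $O(a^{n-(n-1)/4}+a^{n-1/4})$. Working inward from the leaves, double tree edges as needed to make all degrees even. An Euler circuit then gives a route $\Gamma$ that contains each excursion, possibly reversed, and has length at most $(1-\nu)a^n/\kappa+o(a^n)$.

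For large $a$ this length is less than $\Lambda(a-4b)$. Hence there are maps $Z$, starting in $Q_{a-4b}$ and with arbitrarily small Lipschitz constant, such that $\Gamma+Z$ misses $F$. When that constant is small, $Z$ stays in $Q_{a-3b}$.

On each excursion, copy $Z$ onto the interval between the first and last visits to $Q_{a-2b}$. These intervals are at least $2b$ apart. Define $z$ by interpolating linearly between them and extending by constants at both ends. Its Lipschitz constant tends to zero with that of $Z$. Outside these intervals, $\gamma\notin Q_{a-2b}$ and $z\in Q_{a-3b}$, so $\gamma+z\notin Q_b$. ∎

**Lemma 4.** *Fix $\eta,T>0$ and a bounded, uniformly continuous function $\varrho(y,t)\ge0$. Consider an input, an interval $[s,s']\subset[0,T]$, and a finite measure on label paths that satisfy $\|D\Phi_t(y)\dot y\|\le\bar d-\eta$. Suppose that $y(t)$ has density at most $\varrho(\cdot,t)$ for every $t$. Then, outside a set of paths of measure at most*
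$$M\int_s^{s'}\frac{\varrho(\zeta(t),t)}{\det D\Phi_t(\zeta(t))}\,dt+o(1), \tag{5}$$
*there is a solution of (1) that has labels $y(s)$ and $y(s')$ at the two ends and avoids $\mathcal F$ on $[s,s']$. The term $o(1)$ is uniform in the input, the interval and the measure.*

*Proof.* Let $I$ be the integral in (5), and put $x(t)=\Phi_t(y(t))$. Fix $\nu$ and take $a$ from Lemma 3. Inside $\epsilon Q_{4a}$, the speed of $x$ is at most $u=\bar v+C$, and its density is at most the integrand of $I$ plus $o(1)$.

Discard the paths that spend more than $(1-\nu)a^n\epsilon/(\kappa u)$ time in $\epsilon Q_a$. By Markov's inequality, their measure is at most
$$\frac{(I+o(1))(a\epsilon)^n\kappa u}{(1-\nu)a^n\epsilon}=\frac{MI}{1-\nu}+o(1).$$
Also discard the paths that visit $\epsilon Q_{2a}$ within time $\vartheta=\sqrt n\,a\epsilon/\eta$ of either end. Such a path lies in $\epsilon Q_{4a}$ at one of $O(u)$ sampling times spaced at most $a\epsilon/u$ apart. These paths therefore have measure $O(u\epsilon^n)=O(\epsilon)$.

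For each remaining path, apply Lemma 3 with lengths scaled by $\epsilon$ and times by $\epsilon/u$. This gives $z(t)\in\epsilon Q_a$, with $\|\dot z\|\le\eta/4$, such that $x+z$ misses $\mathcal F$. Put
$$\tilde x=x+\min\{1,(t-s)/\vartheta,(s'-t)/\vartheta\}\,z .$$
Where the minimum is below one, $x\notin\epsilon Q_{2a}$, so $\tilde x\notin\mathcal F$ there as well. The additional disturbance needed to produce $\tilde x$ is at most $\eta/2+\eta/4+O(\epsilon)\le\eta$. Since $I$ is bounded and $\nu$ is arbitrary, (5) follows. ∎

*Proof of Theorem 1(a).* Extend the inputs beyond $T$ by holding $\zeta$ fixed. For $t\ge0$, let $\chi_\epsilon(\cdot,t)$ be the indicator of the *surviving* labels, that is, the labels at time $t$ of solutions from $K$ that have avoided $\mathcal F$ so far. The corresponding subset of space-time is $\sigma$-compact. For $t<0$, use the sections prescribed in the definition of a plan.

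Along a subsequence, $\chi_\epsilon$ converges weak-* to a function $\chi$ with values in $[0,1]$, and the occupation measures converge to some $\mu$. By Lemma 1, $D\Phi\to J$. Also $\chi=0$ for $t>T$.

*The flux inequality.* Let $\phi\ge0$ be a test function supported in $\{\|Jw\|<\bar d\}$, and let $h$ be small. Apply Lemma 4 to the lines $y+(t-s)w$, $t\in[s,s+h]$, weighted by $\phi(y,s)\chi_\epsilon(y,s)\,dy$. No line is lost at negative times. Hence
$$\int\phi(y,s)\big[\chi_\epsilon(y+hw,s+h)-\chi_\epsilon(y,s)\big]dy\ \ge\ -M\int_{[s,s+h]\cap[0,\infty)}\frac{\phi(\zeta(t)-(t-s)w,s)}{\det D\Phi_t(\zeta(t))}\,dt-o(1).$$
Integrate in $s$ and let $\epsilon\to0$. Dividing by $h$ and letting $h\to0$ gives (4).

*The limit is an indicator.* Almost every $(y_0,t_0)$ is a Lebesgue point of $\chi$ at which the $\mu$-measure of a ball of radius $r$ is $O(r^{n+1})$. Take such a point with $t_0>0$ and $\chi(y_0,t_0)=\alpha>0$. Let $B$ be the spatial ball of small radius $r$ about $y_0$. For small $\epsilon$, there is $s\in[t_0-r,t_0]$ at which the survivors fill at least a fraction $\alpha/2$ of $B$.

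Let $s'\in[t_0+C_1r,t_0+2C_1r]$, with $C_1=4e^{L(T+1)}/\bar d$. Join a uniformly chosen survivor in $B$ at time $s$, by a straight line, to an independent uniform point of $B$ at time $s'$. These paths satisfy $\|D\Phi\,\dot y\|\le\bar d/2$. They stay in $B$ and have density at most $2^{n+1}/(\alpha|B|)$.

Apply Lemma 4 with $\varrho=O(r^{-n})$ supported within $2r$ of $y_0$. It shows that the survivors at time $s'$ fill a fraction $1-O(r)-o(1)$ of $B$. Average over $s'$, let $\epsilon\to0$, and then let $r\to0$. The Lebesgue point property gives $\alpha=1$. Thus $\chi$ is almost everywhere the indicator of a Borel set. ∎

## VI. Switching Trajectory Design

A plan may be very irregular, while the input bound must hold at every instant. The design therefore smooths the plan and cuts it at a random level. Random thresholds are a standard way of rounding fractional cuts. Here the threshold also varies in space, so that the workload concentrates near its mean in every short time slot.

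*Proof of Theorem 1(b).* Fix $\bar d_1\in(\bar d,\bar d_0)$. The parameters are chosen in the following order: $\nu$ small, an integer $N$ large, $\delta$ small, $\epsilon$ small. The constants in $O(\nu)$ depend only on $n$.

By (2), on $[0,T+1]$ all labels starting in $K'$ have speed at most $C_1=e^{L(T+1)}\bar d$. All constructions take place in a fixed cube that contains a neighborhood of these labels and of the supports of the $\mu_t$. Call such a label path *regular* if $\|J\dot y\|\le\bar d_1$.

*Step 1: Smoothing.* Let $\varpi=M_0\mu/\det J$, and suppose that $\|J(y,t)w\|\le\bar d_1$. In a neighborhood of $(y,t)$ of fixed size, inequality (4) for the given plan holds for all vectors within a fixed distance of $w$.

Put $\alpha=\partial_t\chi+w\cdot\nabla\chi$. In that neighborhood, $\alpha+\varpi$ is a nonnegative measure. Perturbing $w$ in the coordinate directions gives $|\nabla\chi|\le C(\alpha+\varpi)$. Since $|\alpha|\le\alpha+2\varpi$, the space-time gradient satisfies $|D\chi|\le C(\alpha+2\varpi)$. A convex combination of this bound with $\alpha\ge-\varpi$ yields
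$$\partial_t\chi+w\cdot\nabla\chi\ \ge\ -(1+\nu)\varpi+\nu|D\chi|/C. \tag{6}$$

Let $\mathcal B_\rho(y,t)$ be the space-time ball of radius $\rho$ centered at $(y,t-\delta)$. Choose a smooth probability density that is positive exactly on the open unit ball of $\mathbb R^{n+1}$ and is bounded by $(1+\nu)/\omega_{n+1}$. Let $U(y,t)$ be the average of $\chi$ over $\mathcal B_\delta(y,t)$ with the rescaled density. Then $U$ is $(C/\delta)$-Lipschitz, $U=1$ on $K'\times\{0\}$, and $U=0$ for $t\ge T+2\delta$.

Suppose that $\nu/2\le U\le1-\nu/2$. Then $\Omega$ and its complement each fill a fixed fraction of a slightly smaller concentric ball, on which the density is bounded below. By the relative isoperimetric inequality [10], $|D\chi|$ gives that ball a mass of at least a constant times $\delta^n$. Averaging (6) shows that, along a regular path and while $U$ is in this range,
$$\dot U\ge\frac{2c}{\delta}-m,\qquad m(y,t)\triangleq(1+\nu)^2\frac{\varpi(\mathcal B_\delta(y,t))}{|\mathcal B_\delta|}. \tag{7}$$
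Here $c>0$ does not depend on $N$ or $\delta$.

*Step 2: A random threshold.* Tile space by cubes of side $N\delta$. Let $\psi_j$ be a cutoff that equals one on the $j$th cube, vanishes outside its threefold enlargement, and is $1/(N\delta)$-Lipschitz. Let the variables $\xi_j$ be independent and uniform on $[0,1]$. Let $W$ be the 1-periodic triangular wave with range $[\nu,1-\nu]$. Define
$$\lambda(y)=W\Big(\sum_j\xi_j\psi_j(y)\Big),\qquad G=U-\lambda .$$
Each $\lambda(y)$ is uniform on $[\nu,1-\nu]$, because some $\psi_j(y)$ equals one. The Lipschitz constant of $\lambda$ is $O(1/(N\delta))$. For large $N$, (7) therefore gives, along regular paths,
$$\dot G\ge c/\delta-m\qquad\text{whenever }|G|\le\nu/2. \tag{8}$$

*Step 3: Selection of cells.* Put $\sigma=\delta/N^4$. Divide time into slots $[t_k,t_k+\sigma]$ with $t_k=k\sigma$, and group the labels as follows:

- a *cell* is a grid cube of side $\sigma$;
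- a *box* is a cube of cells of side $N^2\sigma$;
- a *column* is a row of $N$ boxes;
- a *zone* is a union of columns, of diameter at most $1/N$.

The number $r$ of zones can be bounded independently of $\delta$. The boxes of each column are *due* cyclically, one per slot.

For a box $P$ that is due in slot $k$, let $P^+$ be the union of the cells within distance $C_1(N+1)\sigma$ of $P$. Then $|P^+|=(1+O(1/N))|P|$. Let $m_P$ be the supremum of $m$ on $P^+\times[t_k-N\sigma,t_k+\sigma]$. Call $P$ *active* if $m_P\ge c/\delta$. For an active box, *select* each cell of $P^+$ whose center $z$ satisfies
$$-m_PN\sigma-C_2\sigma/\delta\ \le\ G(z,t_k)\ \le\ C_2\sigma/\delta. \tag{9}$$
Here $C_2$ is a large constant independent of $N$ and $\delta$.

Every regular path spends a whole slot within the selected cells of one box. To see this, note that $G$ is positive at time zero and negative after $T+2\delta$. Let $t^*$ be its last zero along the path, and let $P$ be a box containing $y(t^*)$. Let $t_k\in[t^*,t^*+N\sigma]$ begin a slot in which $P$ is due.

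On $[t^*,t_k+\sigma]$ the path stays in $P^+$, and $|G|\le C/N^3\le\nu/2$. Since $G$ becomes negative, (8) shows that $P$ is active. It also shows that $G(y(t_k),t_k)\in[-m_PN\sigma,0]$. The center of every cell visited during the slot is within $(C_1+\sqrt n)\sigma$ of $y(t_k)$, and therefore satisfies (9).

*Step 4: The workload.* Define
$$p(y,t)=\mu\big(\mathcal B_{(1+\nu)\delta}(y,t)\big)\big/|\mathcal B_{(1+\nu)\delta}|.$$
Then $\int p(y,t)\,dy\le1$, with equality for $t\ge3\delta$. A column has diameter $O(\delta/N)$, and $J$ is continuous. Hence, for every $y$ in the column of $P$,
$$m_P\max_{P^+}\det J(\cdot,t_k)\le(1+O(\nu))\,M_0\,p(y,t_k). \tag{10}$$

Charge each selected cell the time $(1+2\nu)^{n+1}\sigma^n\det J(z,t_k)/M$. For an active box and large $N$, the event (9) has probability at most $(1+O(\nu))m_PN\sigma$. A column has volume $N|P|$. By (10), the expected charge in slot $k$ of the boxes in a zone $A$ is at most
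$$(1+O(\nu))\frac{M_0}{M}\,\sigma\int_Ap(y,t_k)\,dy .$$
Choose $\nu$ so that the factor before $\sigma$ is at most $1-\nu$, and take $N\ge1/\nu$. Allot to the zone the time
$$\Big(1-\frac1N\Big)\sigma\int_Ap(y,t_k)\,dy+\frac{\sigma}{Nr}. \tag{11}$$
The allotments sum to at most $\sigma$, and each exceeds the expected charge by at least $\sigma/(Nr)$.

Now let $\delta\to0$ with $\nu$ and $N$ fixed. By (10), the active boxes of a slot have total volume $O(\delta)$. Changing one $\xi_j$ affects only the active boxes near the $j$th cube. It thus changes the charge of a zone by at most a number $c_j$, where $\max c_j=O(\delta^n)$ and $\sum c_j=O(\delta)$.

The bounded differences inequality [11] bounds the probability of an upward deviation of at least $u$ by $\exp(-2u^2/\sum c_j^2)$. For $u=\sigma/(Nr)$, this is at most $\exp(-c'\delta^{1-n})$ with $c'>0$. There are $O(1/\delta)$ pairs of slots and zones, and $n\ge2$. For small $\delta$ there is therefore a choice of the $\xi_j$ for which every charge is strictly below its allotment. Fix such a choice.

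*Step 5: Execution.* In each slot of $[0,T+1]$, visit the zones in turn for their allotted times. Within a zone, treat the active boxes one at a time. For each selected cell with center $z$, move $\Phi_t(z)$ straight to the origin. Then run the loop of Lemma 2 for the set $(1+2\nu)J(z,t_k)Q_\sigma$, with $C_0$ a sufficiently large fixed constant. During unused time, hold a label of the current zone at the origin.

Each transfer takes time $O(1/\bar v)$, and the number of transfers does not depend on $\epsilon$. The schedule therefore fits for small $\epsilon$, and the inputs are confined.

Except during transfers, $\zeta(t)$ is within $O(\delta)$ of the current zone. This uses only the a priori bound on $(D\Phi)^{-1}$. By (11), the occupation measure is within $O(1/N)+o(1)$ of $\mu$ in the bounded Lipschitz metric, where $o(1)$ vanishes as $\epsilon\to0$ and then $\delta\to0$. By Lemma 1, $D\Phi$ is as close to $J$ as desired once $N$ is large. By (2), every solution from $K'$ then has a regular label path.

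Take such a solution, together with the box and slot found in Step 3. When treatment of that box begins, the label lies in a selected cell, with center $z$ say. The treatment lasts $O(\delta^n)=o(\sigma)$. When the turn of that cell comes, the label is therefore still in $z+Q_{(1+\nu)\sigma}$. The error $x-\Phi_t(z)$ then lies in $(1+2\nu)J(z,t_k)Q_\sigma$, and it is $C_0$-Lipschitz. By Lemma 2 the solution meets $\mathcal F$, and it does so before $T+3\delta<T'$. ∎

### A. Design example

Let $\bar c$ be the supremum of the eigenvalues of $(Df+Df^T)/2$. For $c\in\mathbb R$, define
$$g_c(\rho)\triangleq\frac{M}{n\omega_n\rho^{n-1}}-c\rho-\bar d,\qquad \tau_c(R)\triangleq\int_0^R\frac{d\rho}{\max\{g_c(\rho),0\}}\in[0,\infty].$$
If $\tau_{\bar c}(R)<\infty$, then the open ball of radius $R$ about $x_0$ has a plan with $T=\tau_{\bar c}(R)$.

To construct it, let $\dot\rho=-g_{\bar c}(\rho)$ and $\rho(0)=R$, with $\rho=0$ after time $T$. Let $\pi_t$ be the uniform probability measure on the sphere of radius $\rho(t)$ about the origin. Let $E_t$ be the flow, starting from $E_0(y)=y-x_0$, of the field
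$$b(e,t)=\int[f(e-q,t)-f(-q,t)]\,\pi_t(dq).$$
Let $\mu_t$ be the image of $\pi_t$ under $E_t^{-1}$. Then $\Psi_t$ differs from $E_t$ by a translation.

For $0\le t\le T$, take $\Omega_t=\{y:H(y,t)>0\}$, where $H=\rho(t)-\|E_t(y)\|$. Since $e^Tb(e,t)\le\bar c\|e\|^2$, at boundary points where $\|Jw\|<\bar d$ one has
$$\partial_tH+w\cdot\nabla H\ge\dot\rho-\bar c\rho-\bar d=-M/(n\omega_n\rho^{n-1}).$$
The surface measure $dS/\|\nabla H\|$ on $\partial\Omega_t$ equals $n\omega_n\rho^{n-1}\mu_t/\det J$, so (4) follows. The single point at which $\Omega$ vanishes contributes nothing to the derivatives of $\chi$.

## VII. Dwell Time Conditions

No confinement is imposed from here on. Let $\mathcal T_\epsilon(R)$ be the infimum of the times by which re-entry can be guaranteed from a given closed ball of radius $R$.

For a known initial state $x_0\notin\operatorname{conv}\mathcal F$, the *maximum dwell time* $T_{\max}$ is the supremum of the $T$ for which some input keeps every solution outside $\mathcal F$ on $[0,T]$ and brings every solution into $\mathcal F$ afterwards. The point $x_0$ may depend on $\epsilon$, but it must stay bounded.

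Let $\underline c\triangleq\inf(\operatorname{div}f)/n$, so that $\underline c\le\bar c$. For $c\ge0$, define $R_c>0$ and $T_c$ by
$$n\omega_nR_c^{n-1}(cR_c+\bar d)=M,\qquad T_c=\frac1c\ln\Big(1+\frac{cR_c}{\bar d}\Big),\qquad T_0=\frac{R_0}{\bar d}.$$

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\tau_{\underline c}(R)\le\liminf_{\epsilon\to0}\mathcal T_\epsilon(R)\le\limsup_{\epsilon\to0}\mathcal T_\epsilon(R)\le\tau_{\bar c}(R). \tag{12}$$
*If $\underline c\ge0$, then also*
$$T_{\bar c}\le\liminf_{\epsilon\to0}T_{\max}\le\limsup_{\epsilon\to0}T_{\max}\le T_{\underline c}. \tag{13}$$
*The bounds coincide when $f=(cI+A)x$ with $c\ge0$ and $A$ skew-symmetric. In particular, let $f=0$, and fix $\mathcal F$ with $\kappa(\mathcal F)>0$ and $x_0\notin\operatorname{conv}\mathcal F$. As $\bar v/\bar d\to\infty$,*
$$T_{\max}=\frac{1+o(1)}{\bar d}\left(\frac{\kappa(\mathcal F)\,\bar v}{n\omega_n\bar d}\right)^{1/(n-1)}. \tag{14}$$

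The proof uses a volume estimate. For a bounded set $K$, let $\operatorname{rad}K=(|K|/\omega_n)^{1/n}$, using inner measure if necessary. Given an input and a starting time, let $S_t(K)$ be the set of states reached from $K$ after time $t$ without meeting $\mathcal F$. For $\eta>0$, put
$$\tau^\eta(R)=\int_0^R\frac{d\rho}{\max\{g_{\underline c}(\rho),0\}+\eta}.$$

**Lemma 5.** *Fix $\eta>0$ and $0<\rho_0<\rho_1$. There is $h_0>0$ such that, if $h\le h_0$, $\rho\in[\rho_0,\rho_1]$ and $\operatorname{rad}K\ge\rho$, then*
$$\operatorname{rad}S_h(K)\ge\rho-h\,(g_{\underline c}(\rho)+\eta)-o(1). \tag{15}$$
*For small $\epsilon$, if $t\ge0$, $R\le\rho_1$ and $\operatorname{rad}K\ge R$, then*
$$\tau^\eta(\operatorname{rad}S_t(K))\ge\tau^\eta(R)-t-\eta. \tag{16}$$
*Both statements are uniform in the input, the starting time, and $K,h,\rho,R,t$.*

*Proof.* The argument adapts McCann's transport proof of the Brunn–Minkowski inequality [12]. Reduce $K$ to a Borel set of volume $\omega_n\rho^n$. By the theorems of Brenier and McCann [13, Theorems 2.12 and 4.8], there is a convex function $\varphi$ such that $\|\nabla\varphi\|\le1$ and $\det D^2\varphi=\rho^{-n}$ almost everywhere on $K$. Here $D^2\varphi$ is the Alexandrov Hessian.

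For $s\ge0$, the map $y\mapsto y+s\nabla\varphi(y)$ is injective and has Jacobian at least $(1+s/\rho)^n$. By the area formula, it multiplies the volumes of subsets of $K$ by at least that factor.

Measure labels from the starting time, which does not affect the constants in Lemma 4. Apply that lemma, with $\varrho=1$, to the paths $y+tb\nabla\varphi(y)$, $y\in K$, where $b=(\bar d-\nu)e^{-Lh}$ and $\nu$ is small. Since $\det D\Phi_h\ge e^{n\underline ch}$,
$$|S_h(K)|\ge e^{n\underline ch}(1+bh/\rho)^n\big(\omega_n\rho^n-Mhe^{nLh}-o(1)\big).$$
Taking $n$th roots and expanding in $h$ gives (15).

For (16), assume that $\tau^\eta(R)-t>\eta$, since otherwise there is nothing to prove. The solution of $\dot\rho=-\max\{g_{\underline c}(\rho),0\}-\eta$ with $\rho(0)=R$ satisfies $\tau^\eta(\rho(t))=\tau^\eta(R)-t$. It therefore stays in $[\eta^2,\rho_1]$ up to time $t$.

Apply (15), with $\rho_0=\eta^2/2$, on $N$ equal steps. The surviving radii dominate the Euler iterates of this equation, perturbed by $o(1)$ in each step. For $N$ large and then $\epsilon$ small, $\operatorname{rad}S_t(K)\ge\rho(t)-\eta^2/2$. Since $\tau^\eta$ is $(1/\eta)$-Lipschitz, (16) follows. ∎

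*Proof of Theorem 2.* The lower bound in (12) follows from (16) with $S_t(K)=\emptyset$, on letting $\eta\to0$. For the upper bound, apply Theorem 1(b) to the design example with slightly larger $R$ and $\bar d$ and slightly smaller $M$. Where $\tau_{\bar c}$ is finite, it depends continuously on these data.

For (13), let $r_c$ solve $\dot r_c=cr_c+\bar d$ with $r_c(0)=0$, so that $r_c(T_c)=R_c$. The prediction error is at most $r_{\bar c}(t)$. Let $T<T_{\bar c}$, and let $u$ be a unit vector with $u^Tx_0>\max_{\mathcal F}u^Tx$. The predictor motion $x_0+r_{\bar c}(t)u$ keeps every solution outside $\mathcal F$ on $[0,T]$. After a further short, fixed time, the predictor can be at the origin with an error bound still below $R_{\bar c}$. Then (12) gives re-entry.

Conversely, let $T>T_{\underline c}$, and suppose that all solutions avoid $\mathcal F$ on $[0,T]$. By (2) and the Brunn–Minkowski inequality, a time step $h$ increases the radius $\rho$ of the reachable set to at least $e^{\underline ch}(\rho+h\bar de^{-Lh})$. The compact reachable set $K_0$ at time $T$ thus satisfies $\operatorname{rad}K_0\ge\rho^*\triangleq r_{\underline c}(T)$, and $g_{\underline c}(\rho^*)<0$.

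Take $\eta<-g_{\underline c}(\rho^*)$. For small $\epsilon$, (15) gives $\operatorname{rad}S_{h_0}(K_0)>\rho^*$. Hence the solutions that keep at least some positive distance from $\mathcal F$ during this step reach a compact set $K_1$ with $\operatorname{rad}K_1\ge\rho^*$. Repeat this indefinitely, fixing a positive clearance for each step. The Arzelà–Ascoli theorem gives one solution that respects all these clearances. It never re-enters, which proves (13).

For (14), multiply lengths by $\epsilon$ and times by $\epsilon\bar d$, where $\kappa(\mathcal F)\epsilon^{n-1}\bar v/\bar d=n\omega_n$. In the new units $\bar d=1$, $M=n\omega_n$ and $T_0=1$. ∎

*Remark 1.* The exact cases include both drifts used in [1], namely $f=0.5x$ and $f=0$. For a single integrator, ball containment limits the dwell time to the inradius of $\mathcal F$ divided by $\bar d$. For a connected planar region of diameter $D>0$, (14) gives instead $T_{\max}\sim D\bar v/(2\pi\bar d^2)$, even if the inradius is zero.

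## VIII. Time on the Desired Path

Let $f=0$ and $x(0)\in\mathcal F$. The desired trajectory is $x_d(t)=p_\epsilon+q(t)$, where $q$ is a fixed bounded Lipschitz curve and $\|p_\epsilon\|=\theta\bar v$. Thus $\theta>0$ is the travel time from the region to the path. Let $r>0$ be the tracking tolerance.

A *controller* is a deterministic causal map from measurement records to a measurable input and a measurable binary flag. The closed loop must have a unique solution for each disturbance. The flag certifies tracking: for every disturbance, $\|x-x_d\|\le r$ must hold whenever the flag is on. Define
$$\Gamma_\epsilon\triangleq\sup_{\text{controllers}}\ \limsup_{T\to\infty}\ \inf_d\ \frac1T\,\big|\{t\le T:\text{the flag is on}\}\big| .$$

**Theorem 3.** *In this setting, under Assumption 2,*
$$\lim_{\epsilon\to0}\Gamma_\epsilon=\max_{2\theta\le\ell\le\theta+r/\bar d}\ \frac{\ell-2\theta}{\ell+\tau_0(\bar d\ell)}, \tag{17}$$
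*where an empty maximum is zero. The limit is positive if and only if $\bar d\theta<\min\{r,R_0/2\}$.*

*Proof.* Fix $\ell>2\theta$ in the stated range with $\tau_0(\bar d\ell)<\infty$. Reset the predictor to the measured state and drive it to the path. Follow the path, with the flag on, until time $\ell-\theta$. Then return and search until the first measurement. By (12), each such cycle lasts at most $\ell+\tau_0(\bar d\ell)+o(1)$. It contains flagged time $\ell-2\theta-o(1)$, which proves the lower bound.

For the upper bound, fix a controller and $\eta\in(0,\theta/2)$, and put $\theta'=\theta-\eta$. Build a record in steps of length $\eta$. Extend it with no measurement whenever some disturbance produces that extension, and otherwise extend it in any feasible way. Every finite part of this record is produced by some disturbance. Let $X(t)$ be the set of states consistent with the record up to time $t$.

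Let $(\alpha_k,\beta_k)$ be the components of the open $\theta'$-neighborhood of the set of flagged times, and let $\ell_k$ be their lengths. The $k$th component contains flagged time at most $\ell_k-2\theta'$.

On $[\alpha_k,\beta_k]$, a solution that produces the record is at distance at least $\eta\bar v-C$ from $\mathcal F$. For small $\epsilon$, all solutions within a bounded distance of it therefore avoid $\mathcal F$. Branching at time $\alpha_k$ shows that, for bounded $t-\alpha_k$ within the component, $X(t)$ contains a ball of radius $\bar d(t-\alpha_k)$. At flagged times $X(t)$ lies in a ball of radius $r$, and gaps between flagged times in a component are shorter than $2\theta'$. Hence
$$2\theta'\le\ell_k\le\theta'+r/\bar d,$$
and $X(\beta_k)$ lies in a ball of radius $\rho_1=r+\bar d\theta$.

Put $a_1=0$. If the gap $[\beta_k,\alpha_{k+1}]$ contains no measurement and has length at most $\tau^\eta(\rho_1)$, put $a_{k+1}=\operatorname{rad}X(\alpha_{k+1})$. Otherwise put $a_{k+1}=0$. In the first case $X(\alpha_{k+1})$ has bounded diameter, so none of its continuations meets $\mathcal F$ during the next component. The Brunn–Minkowski inequality in the first case, and branching in the second, give
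$$a_k+\bar d\ell_k\le\operatorname{rad}X(\beta_k)\le\rho_1 .$$

Every gap satisfies
$$\alpha_{k+1}-\beta_k\ge\tau^\eta(a_k+\bar d\ell_k)-\tau^\eta(a_{k+1})-2\eta. \tag{18}$$
For a gap longer than $\tau^\eta(\rho_1)$ this is immediate. For a shorter gap without a measurement it follows from (16). Suppose instead that the first measurement in the gap occurs at time $t$. By construction of the record, the input that the controller would apply in the absence of measurements leaves no survivor from $X(\beta_k)$ at time $t+\eta$. So (16) again gives (18).

Since $g_0$ is decreasing, $\tau^\eta$ is convex. Hence $\tau^\eta(a_k+\bar d\ell_k)\ge\tau^\eta(a_k)+\tau^\eta(\bar d\ell_k)$. When (18) is summed, the bounded terms $\tau^\eta(a_k)$ telescope. The long-run flagged fraction is therefore at most
$$\max_{2\theta'\le\ell\le\theta'+r/\bar d}\frac{\ell-2\theta'}{\ell+\tau^\eta(\bar d\ell)-2\eta}.$$
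Let $\eta\to0$ along a convergent sequence of maximizers. Fatou's lemma, applied to the integral defining $\tau^\eta$, gives (17). Finally, $\tau_0(R)$ is finite exactly when $R<R_0$, which gives the positivity criterion. ∎

## IX. Conclusion

For a fully actuated agent in the limit of a small region and a large input bound, guaranteed re-entry in a bounded workspace is characterized by a flux inequality, up to arbitrarily small changes in the data. The geometry of the region enters only through its sweep constant. The maximum dwell time is explicit for the drifts considered in [1], and the optimal certified time on the path is explicit for single integrators.

No convergence rate is proved, and the search trajectories turn sharply, so acceleration limits and nonholonomic constraints require further work. For a general drift, finding the best plan remains an optimal control problem. The sweep constant of a ball in $\mathbb R^3$ is also left undetermined.

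## Appendix

*Proof of Proposition 1.* Let $F\subset Q_a$ and $\Lambda(a)<\infty$. When the Lipschitz constant of $z$ is small, $\gamma+z$ can meet $F$ only while $\gamma\in Q_{3a}$. Trim a sweeping route at its first and last visits to $Q_{3a}$, and join both ends to the origin. This gives a closed sweeping route of length at most $\Lambda(a)+Ca$.

Cover $Q_b$ by $\lceil b/(a-2)\rceil^n$ cubes of side $a-2$, and run a translate of this route for each of them, row by row. A sufficiently slow $z$ moves by less than one in total, so
$$\Lambda(b)\le\lceil b/(a-2)\rceil^n(\Lambda(a)+Ca).$$
Since $n\ge2$, it follows that $\limsup\Lambda(b)/b^n\le\liminf\Lambda(a)/a^n$. Thus the limit exists.

Taking $z$ constant shows that the sets $F-\gamma(s)$ cover $Q_a$. Translating a compact convex set along a route adds volume at a rate no greater than the volume of its largest projection. This gives the projection bound, and with it the upper bounds in items 1 and 2.

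For a horizontal disk, each horizontal section of $Q_a$ must be covered by the translates at that height. By Kershner's theorem [14], covering a square of side $a$ requires at least $(1-o(1))a^2/(\frac{3\sqrt3}2r^2)$ disks of radius $r$. The integral over heights of the number of visits is at most the length of the route. This gives the upper bound in item 3.

For the lower bounds, choose a direction $u$ and a convex lattice tile $P\subset u^\perp$ with the following property. Every long stroke parallel to $u$ through a slightly shrunken copy of $P$ meets $F$, and still does so after a sufficiently small Lipschitz perturbation. Strokes over the corresponding lattice then sweep $Q_a$. There are $O(a^{n-1})$ of them, so the joining argument of Lemma 3 connects them at cost $o(a^n)$. Letting the shrinkage vanish gives $\kappa(F)\ge|P|$. The tiles are as follows.

- If $F$ contains a cube, use a face of that cube.
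- If $F$ is planar and connected, use a segment joining two points at maximal distance. A perturbed perpendicular stroke is a graph that separates these points, so it meets $F$.
- For the box, use its largest projection. This is a centrally symmetric hexagon whose area is the value in item 2.
- For the disk, use an inscribed regular hexagon. ∎

## References

[1] H.-Y. Chen, Z. I. Bell, P. Deptula, and W. E. Dixon, "A switched systems approach to path following with intermittent state feedback," arXiv:1803.05584, 2018.

[2] S. C. Edwards, D. M. Le, D. P. Guralnik, and W. E. Dixon, "A topologically inspired path-following method with intermittent state feedback," *IEEE Robot. Autom. Lett.*, vol. 6, 2021.

[3] E. Yuceel, D. Liberzon, and S. Mitra, "Active localization of unstable systems with coarse information," arXiv:2602.06191, 2026.

[4] T. G. McGee and J. K. Hedrick, "Guaranteed strategies to search for mobile evaders in the plane," in *Proc. Amer. Control Conf.*, 2006.

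[5] R. M. Francos and A. M. Bruckstein, "Search for smart evaders with sweeping agents," arXiv:1905.04006, 2019.

[6] R. M. Francos and A. M. Bruckstein, "Search for smart evaders with swarms of sweeping agents," arXiv:2005.01011, 2020.

[7] A. Bressan, M. T. Chiri, and N. Salehi, "Optimal control of moving sets," *J. Differential Equations*, vol. 361, 2023.

[8] A. Bressan, "Results and open questions on the boundary control of moving sets," arXiv:2502.06050, 2025.

[9] S. J. N. Mosconi and P. Tilli, "Γ-convergence for the irrigation problem," *J. Convex Anal.*, vol. 12, 2005.

[10] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford Univ. Press, 2000.

[11] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1989.

[12] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, vol. 128, 1997.

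[13] C. Villani, *Topics in Optimal Transportation*. Amer. Math. Soc., 2003.

[14] R. Kershner, "The number of circles covering a set," *Amer. J. Math.*, vol. 61, 1939.
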